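# Masking of Interaction Laws in Two-Species Particle Systems: Minimax Theory for Individual Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-species particle system, every velocity mixes an intra-species kernel with an inter-species kernel. We ask whether each kernel can be learned as accurately as if the others were known. We determine the minimax risk of each kernel from $M$ snapshots, uniformly in the noise level, up to constants or, in two borderline cases, logarithms. An inter-species kernel can always be learned at its own rate. For an intra-species kernel this fails at low noise exactly when the inter-species kernel is rougher and the other species has at least $d$ agents, where $d$ is the dimension. With $d+2$ or more such agents, an inter-species kernel of smoothness $\beta$ acts as extra noise of level $M^{-\beta}$. The noiseless error for an intra-species kernel of smoothness $s>\beta$ is then $M^{-s(2\beta+1)/(2s+1)}$ instead of $M^{-s}$. The same rates govern the Gaussian process posterior variance. For large enough populations the obstruction persists when whole trajectories are observed exactly, even if the interactions are known to be reciprocal.

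## 1 Introduction

Many models of collective behavior involve several populations, such as predators and prey. Each ordered pair of populations has its own interaction law, and a scientific question often concerns just one of them. Measurements, however, show only the sum of the forces on each agent.

Feng, Kulick and Tang [1] learn the four kernels of a two-species system with four independent Gaussian process (GP) priors. They aim to recover each kernel individually, but their convergence theorem states one rate for all four. They also note that the linear system given by one snapshot is usually underdetermined, and their experiments show errors that level off as the noise tends to zero.

The natural improvement would give each kernel the rate dictated by its own smoothness and by the noise. This matters in their predator–prey example, where the predator–predator kernel vanishes and the cross kernels have a jump in the second derivative. We determine when this improvement is possible, and what the best rate is otherwise.

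**Our contributions.** Let $\phi^{11}$ have smoothness $s$ and $\phi^{12}$ have smoothness $\beta$, and let the second species have $N_2$ agents.

- We find the minimax risk of each kernel from snapshots, for all noise levels $\sigma\in[0,1]$ (Theorem 4.1). For $\sigma=0$ and $\beta<s$, the root mean square errors are as follows.

| Agents of species 2 | Error for $\phi^{12}$ | Error for $\phi^{11}$ |
|---|---|---|
| $N_2<d$ | $M^{-\beta}$ | $M^{-s}$ |
| $N_2=d$ | $M^{-\beta}$ | $M^{-s(\beta+1)/(s+1)}$, up to logarithms |
| $N_2=d+1$ | $M^{-\beta}$ | $M^{-s(2\beta+1)/(2s+1)}$, up to logarithms |
| $N_2\ge d+2$ | $M^{-\beta}$ | $M^{-s(2\beta+1)/(2s+1)}$ |

- We show that the posterior variance under Matérn priors obeys the same bounds (Theorem 4.2).
- For large enough populations, we prove that the last rate remains optimal for exact continuous-time trajectories, with or without the constraint $\phi^{12}=\phi^{21}$ (Theorem 4.3).

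### Relevant Works

Nonparametric learning of interaction kernels was developed in [2], for several species in [3], and with GPs in [4, 1]. The closest lower bound is that of Wang, Seroussi and Lu [5], who obtain the classical squared rate $M^{-2s/(2s+1)}$ for one species at a fixed noise level. Recent multi-species work treats unknown agent types [6] and likelihood inference for stochastic systems [7].

In additive regression at a fixed noise level, under conditions on the design, one component can be estimated as well as if the others were known [8, 9, 10]. This is called the oracle property. For a single function, DeVore, Nowak, Parhi, Petrova and Siegel [11] give minimax rates that are uniform in the noise level. Our results show that the oracle property need not hold uniformly in the noise level, even for a known and regular design. To our knowledge, the rates for individual kernels and their thresholds in $N_2$ are new.

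Several tools are borrowed. Subtracting a pilot estimate and averaging the remainder is a classical Monte Carlo device, and the limiting exponent $\beta+\frac12$ is the one in Bakhvalov's theorem on randomized integration [12]. Our recursion is an instrumental-variable version of the sieve stochastic gradient method [13]; see [14] for a related noiseless scheme. Proving coercivity by conditional independence follows [3, 5]. The reciprocal case uses the rigidity of bipartite frameworks [15].

**Notations and preliminaries.** Constants $c,C>0$ may change from line to line. They may depend on all fixed parameters, including $N_1$ and $N_2$, but never on $M$ or $\sigma$. We write $x\asymp y$ for $cy\le x\le Cy$, and $x\approx y$ for $cy(\log M)^{-2\beta-2}\le x\le Cy$. The Matérn process with parameter $\nu$ has spectral density comparable to $(1+y^2)^{-\nu-1/2}$. Its reproducing kernel Hilbert space (RKHS) is the Sobolev space $H^{\nu+1/2}$.

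**Organization of the paper.** Section 2 sets up the problem. Section 3 describes the estimators and the prior used for lower bounds. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

## 2 Model Setup and Problem Formulation

Let $d\ge2$, $N_1\ge2$, $N_2\ge1$ and $N=N_1+N_2$. The species have index sets $I_1=\{1,\dots,N_1\}$ and $I_2=\{N_1+1,\dots,N\}$. For $X=(x_1,\dots,x_N)\in\mathbb R^{dN}$, put $\mathbf r_{ij}=x_j-x_i$ and $r_{ij}=|\mathbf r_{ij}|$. As in [1], the dynamics are $\dot X=\mathcal F_\phi(X)$, with
$$
[\mathcal F_\phi(X)]_i=\frac1N\sum_{q=1}^2\sum_{j\in I_q}\phi^{pq}(r_{ij})\,\mathbf r_{ij},\qquad i\in I_p .
$$

The initial states $X^{(1)},\dots,X^{(M)}$ are independent and uniform on $\Omega^N$, where $\Omega\subset\mathbb R^d$ is bounded, open and convex with diameter $R$. The experiments in [1] use a square. For exponents $s_{pq}>1/2$, the kernels lie in
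$$
\mathcal W=\{\phi:\ \|\phi^{pq}\|_{H^{s_{pq}}(\mathbb R_+)}\le1\ \text{for all }p,q\}.
$$
Since the species can be relabeled, we study only $\phi^{11}$ and $\phi^{12}$, and write $s=s_{11}$ and $\beta=s_{12}$. Fix $J=[r_0,r_1]$ with $0<r_0<r_1<R$, and let $\|\cdot\|$ be the norm of $L^2(J)$.

**Snapshot data.** This is the case $L=1$ of [1]. We observe $X^{(m)}$ and
$$
Z^{(m)}=\mathcal F_\phi(X^{(m)})+\sigma\epsilon^{(m)},\qquad m=1,\dots,M,
$$
where the $\epsilon^{(m)}$ are independent standard Gaussian vectors and $\sigma\in[0,1]$ is known. The minimax risk is
$$
\mathcal R^{pq}(M,\sigma)=\inf_{\hat\phi}\sup_{\phi\in\mathcal W}\mathbb E\|\hat\phi-\phi^{pq}\|^2 .
$$

**Trajectory data.** If all $s_{pq}>3/2$, the dynamics are globally well posed. Fix $T>0$, and let $\mathcal R^{11}_T(M)$ be the minimax risk for $\phi^{11}$ when the $M$ paths are observed exactly on all of $[0,T]$. A lower bound for $\mathcal R^{11}_T$ applies to the data of [1] for every number of observation times and every noise level.

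Our benchmark is the squared risk of univariate regression with $M$ samples and noise variance $V$ [11]:
$$
\Psi_s(M,V)=M^{-2s}+(V/M)^{2s/(2s+1)} .
$$

## 3 Methodology

### 3.1 Learning one kernel at a time

Since $\Omega$ is open and convex and $r_1<R$, there are a ball $U=B(x_0,\delta)$ and a spherical cap $\Theta$ such that
$$
x+r\theta\in\Omega\qquad\text{for all }x\in U,\ \theta\in\Theta,\ 0\le r\le r_1 .
$$
We take $\delta\le\min(r_0,|J|/8)$. Each estimator retains some snapshots and turns them into equations $S=A\varphi+\zeta$ for a single kernel $\varphi$. A second linear map $B$ is used to test the residual.

**The inter-species kernel.** From the first half of the data, retain the snapshots with $x_i\in U$ and $r_{ij}\in J$ for all $i\in I_1$, $j\in I_2$. Put
$$
S=N\sum_{i\in I_1}Z_i,\qquad Av=Bv=\sum_{i\in I_1}\sum_{j\in I_2}v(r_{ij})\mathbf r_{ij}. \tag{3.1}
$$
Forces within species 1 cancel in pairs, so $S=A\phi^{12}+\zeta$, where $\zeta$ is pure observation noise.

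**The intra-species kernel.** From the second half, retain the snapshots with $x_1\in U$ and with $r_{1j}\in J$ and $\theta_j:=\mathbf r_{1j}/r_{1j}\in\Theta$ for all $j\ne1$. Take the first $\min(N_2,d-1)$ of the directions $\theta_j$, $j\in I_2$. Let $\mathbf u$ be a unit vector orthogonal to them, chosen as a measurable function of them.

If $N_2=d$, require in addition that $|\langle\mathbf u,\theta_N\rangle|\le\varepsilon$, for a parameter $\varepsilon\in(0,1]$. Set $\varepsilon=0$ if $N_2<d$ and $\varepsilon=1$ if $N_2>d$. In all cases $|\langle\mathbf u,\theta_j\rangle|\le\varepsilon$ for $j\in I_2$. With the estimate $\hat\phi^{12}$ from the first half, put
$$
\begin{aligned}
S&=\Big\langle\mathbf u,\ NZ_1-\sum_{j\in I_2}\hat\phi^{12}(r_{1j})\mathbf r_{1j}\Big\rangle,\\
Av&=\sum_{i=2}^{N_1}v(r_{1i})\langle\mathbf u,\mathbf r_{1i}\rangle,\qquad
Bv=v(r_{12})\langle\mathbf u,\theta_2-\bar\theta\rangle,
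\end{aligned}\tag{3.2}
$$
where $\bar\theta$ is the mean of the uniform law on $\Theta$.

**The recursion.** Suppose $\varphi$ has smoothness $s$ and $\mathbb E|\zeta|^2\le V$. Let $\mathcal P_k$ be the piecewise polynomials of degree at most $\lfloor s\rfloor$ on $k$ equal subintervals of $J$. Let $k_j$ be the largest power of two not exceeding $\min\{\gamma j,(j/V)^{1/(2s+1)}\}$. Starting from $\varphi_{j_0}=0$, use the $j$th retained snapshot to set
$$
\varphi_{j+1}=\varphi_j+\frac Kj\,\omega_j,\qquad
\langle\omega_j,v\rangle_{L^2(J)}=\langle S_j-A_j\varphi_j,B_jv\rangle\quad\text{for all }v\in\mathcal P_{k_j}, \tag{3.3}
$$
with $\omega_j\in\mathcal P_{k_j}$. The estimator is the last iterate, or zero if there is none. The constants $K,\gamma,j_0$ are fixed in Appendix A. For $\phi^{12}$, replace $s$ by $\beta$.

### 3.2 A two-scale Gaussian prior

Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$. Let $\psi_1,\dots,\psi_k$ be its copies, of the same height, on $k$ equal subintervals of $J$. Let $n=\lceil\beta\rceil+1$, and let $W$ be the Matérn process with RKHS $H^n(\mathbb R)$. Its paths are $C^{n-1}$. Let $\chi_0$ be smooth, equal to one on $[0,2R]$ and zero beyond $3R$. For $h\in(0,1]$ and a small constant $c_0$, define
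$$
g=c_0k^{-s}\sum_{l=1}^k\xi_l\psi_l,\qquad f(r)=c_0h^\beta\chi_0(r)\,W(r/h), \tag{3.4}
$$
where the $\xi_l$ are standard Gaussians, independent of each other and of $W$.

For snapshot data we take $\phi^{11}=g$, $\phi^{12}=f$ and $\phi^{21}=\phi^{22}=0$. When $h$ is about $1/M$, the values of $f$ at the observed distances can be adjusted almost independently. If $N_2\ge d$, these adjustments can reproduce any force exerted by $g$. We call this *masking*.

## 4 Learning theory

### 4.1 Minimax rates for individual kernels

**Theorem 4.1.** *The following hold for all sufficiently large $M$, uniformly in $\sigma\in[0,1]$.*

*(a) In every case, $\mathcal R^{12}(M,\sigma)\asymp\Psi_\beta(M,\sigma^2)$.*

*(b) If $N_2<d$ or $\beta\ge s$, then $\mathcal R^{11}(M,\sigma)\asymp\Psi_s(M,\sigma^2)$.*

*(c) If $\beta<s$ and $N_2=d$, then*
$$
\mathcal R^{11}(M,\sigma)\approx M^{-\frac{2s(\beta+1)}{s+1}}+\Big(\frac{\sigma^2+\sigma M^{-\beta}}M\Big)^{\frac{2s}{2s+1}} .
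$$

*(d) If $\beta<s$ and $N_2\ge d+2$, then*
$$
\mathcal R^{11}(M,\sigma)\asymp\Big(\frac{\sigma^2+M^{-2\beta}}M\Big)^{\frac{2s}{2s+1}} .
$$
*For $N_2=d+1$ the same holds with $\approx$ in place of $\asymp$.*

At a fixed positive noise level, every kernel therefore has its oracle rate. In case (d), lowering $\sigma$ stops helping at $\sigma\asymp M^{-\beta}$, a level set by the other kernel.

The upper bounds are proved in Appendix A and the lower bounds in Appendix B. The lower bounds also apply to the supremum and RKHS norms used in [1], since these dominate $\|\cdot\|$.

### 4.2 Connection with the Gaussian process posterior

**Theorem 4.2.** *Give the kernels independent Matérn priors with parameters $\nu_{pq}=s_{pq}$ and fixed amplitudes and length scales. For snapshot data and $q=1,2$, the quantity*
$$
\mathbb E\int_J\operatorname{Var}\big(\phi^{1q}(r)\mid\text{data}\big)\,dr
$$
*satisfies all the bounds stated for $\mathcal R^{1q}(M,\sigma)$ in Theorem 4.1.*

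This quantity is also the mean square error of the posterior mean of [1], averaged over the prior. The proof is in Appendix B.

### 4.3 Exact trajectories and reciprocal interactions

Exact positions at later times carry noiseless, nonlinear information about the kernels. Reciprocity adds further constraints, since a change in $\phi^{12}$ then also moves species 2. Neither removes masking. By the *reciprocal model* we mean $s_{21}=s_{12}$, with $\mathcal W$ restricted to $\phi^{21}=\phi^{12}$.

**Theorem 4.3.** *Suppose all $s_{pq}>3/2$ and $\beta<s$. There is $N_0=N_0(d,\beta)$ such that, if $N_2\ge N_0$, then for every $T>0$ and all sufficiently large $M$,*
$$
\mathcal R^{11}_T(M)\asymp M^{-\frac{2s(2\beta+1)}{2s+1}} .
$$
*The same holds in the reciprocal model if $N_1,N_2\ge N_0$.*

The proof, in Appendix C, changes the inter-species kernel so as to cancel a change of the intra-species kernel along all $M$ paths at once.

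## 5 Examples

**Learning the prey–prey law.** Let $d=2$, let species 2 be the predators, and take $\beta=2$, $s=4$ and $\sigma=0$. With one predator, the optimal root mean square error from snapshots is $M^{-4}$. Up to logarithms, it is $M^{-12/5}$ with two predators and $M^{-20/9}$ with three. The two predator–prey experiments in [1] use two and three predators.

**Learning the predator–predator law.** Now exchange the species, so that $N_2$ is 15 or 20 as in [1]. Suppose the cross kernels are only known to lie in an $H^2$ ball. Then no estimator based on snapshots has worst-case error $o(M^{-5/2})$ for the predator–predator kernel. This holds without noise and however large $s$ is.

## 6 Conclusion and Future Work

A joint rate for the kernels of a two-species system can be refined to individual rates, and Theorem 4.1 gives the limit of this refinement. Cancellation of internal forces protects the inter-species kernels. The intra-species kernels lose their protection once the other species can push in $d$ independent directions.

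We have not determined the logarithmic factors for $N_2\in\{d,d+1\}$, the smallest $N_0$, or the dependence of the constants on the population sizes. The hard instances in Theorem 4.3 move slowly. That theorem limits guarantees that are uniform over $\mathcal W$, and faster rates may hold near a fixed system with substantial motion.

# Appendix

We repeatedly use the fact that the distance from a fixed point of $\Omega$ to a uniform point of $\Omega$ has a uniformly bounded density.

## A Finite sample analysis of the estimators

Let $\Pi_k$ be the orthogonal projection onto $\mathcal P_k$. Call a possibly random function $\varphi$ *$s$-regular* if $\mathbb E\|\varphi\|^2\le C$ and $\mathbb E\|\varphi-\Pi_k\varphi\|^2\le Ck^{-2s}$ for all $k$.

Elements of the unit ball of $H^s$ are $s$-regular. So is a Matérn process with $\nu=s$. Indeed, its spectral representation and Taylor's formula bound the mean square approximation error by
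$$
C\int\min\{1,|y/k|^{2\lfloor s\rfloor+2}\}(1+y^2)^{-s-1/2}dy\le Ck^{-2s}.
$$
In this appendix we assume only that $\phi$ is independent of the initial states and the noise, that $\phi^{11}$ is $s$-regular, and that $\phi^{12}$ is $\beta$-regular.

**Lemma A.1.** *Let $\varphi$ be $s$-regular and measurable with respect to a $\sigma$-field $\mathcal B$, and write $\mathbb E'=\mathbb E[\,\cdot\mid\mathcal B]$. Suppose $S_j=A_j\varphi+\zeta_j$, where the $(A_j,B_j,\zeta_j)$ are i.i.d. given $\mathcal B$. Assume that for all $v$:*

1. *$|Bv|\le C\sup_J|v|$ and $\mathbb E'(|Av|^2+|Bv|^2)\le C\|v\|^2$;*
2. *$\mathbb E'\langle Av,Bv\rangle\ge c_*\|v\|^2$ for a constant $c_*>0$;*
3. *$\mathbb E'\langle\zeta,Bv\rangle=0$ and $\mathbb E|\zeta|^2\le V\le C$.*

*Then, for suitable constants $K,\gamma,j_0$, the iterates (3.3) satisfy $\mathbb E\|\varphi_j-\varphi\|^2\le C\Psi_s(j,V)$.*

*Proof.* Put $e=\varphi-\varphi_j$ and $\Pi=\Pi_{k_j}$. The spaces are nested, so $e-\Pi e=\varphi-\Pi\varphi$. We have $\langle\omega_j,e\rangle=\langle A_je+\zeta_j,B_j\Pi e\rangle$. Given $\mathcal B$ and the past, its mean is at least
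$$
c_*\|e\|^2-C\|e\|\,\|\varphi-\Pi\varphi\|\ge\tfrac12c_*\|e\|^2-C\|\varphi-\Pi\varphi\|^2 .
$$
Since $\sup_J|v|^2\le Ck\|v\|^2$ on $\mathcal P_k$, we also have $\|\omega_j\|^2\le Ck_j|A_je+\zeta_j|^2$. Hence $E_j=\mathbb E\|\varphi-\varphi_j\|^2$ satisfies
$$
E_{j+1}\le\Big(1-\frac{c_*K-CK^2\gamma}j\Big)E_j+\frac{CK}jk_j^{-2s}+\frac{CK^2k_jV}{j^2}.
$$
Take $K=(2s+2)/c_*$, then $\gamma$ with $CK^2\gamma\le1$, then $j_0\ge2s+1$ so large that $k_{j_0}\ge1$. This gives
$$
E_{j+1}\le\Big(1-\frac{2s+1}j\Big)E_j+\frac Cj\Psi_s(j,V).
$$
Since $\Psi_s(j+1,V)\ge(1-2s/j)\Psi_s(j,V)$, the claim follows by induction. ∎

Suppose each snapshot is retained with probability $p_0$, where $Mp_0\ge1$. Then at least $cMp_0$ are retained, except with probability $e^{-cMp_0}$. Conditioning on which snapshots are retained, Lemma A.1 gives risk at most $C\Psi_s(Mp_0,V)$.

**Upper bound for $\phi^{12}$.** In (3.1), $p_0$ is a positive constant, and conditions 1 and 3 hold with $V=C\sigma^2$. For condition 2, we use twice the inequality $\mathbb E|\sum_jY_j|^2\ge\mathbb E|Y_1|^2$ for i.i.d. vectors.

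Given the positions of species 1, the agents of species 2 in a retained snapshot are i.i.d. uniform on $\{y\in\Omega:|y-x_i|\in J\text{ for all }i\in I_1\}$. This set has measure at least $c$, since it contains $x_0+r\theta$ for $\theta\in\Theta$ and $r_0+\delta\le r\le r_1-\delta$. With $U_y=\{x\in U:|y-x|\in J\}$, we obtain
$$
\begin{aligned}
\mathbb E|Av|^2&\ge c\int_\Omega\int_{U_y^{N_1}}\Big|\sum_{i\in I_1}v(|y-x_i|)(y-x_i)\Big|^2dx_1\cdots dx_{N_1}\,dy\\
&\ge c\int_\Omega|U_y|^{N_1-1}\int_{U_y}v(|y-x|)^2\,dx\,dy .
\end{aligned}
$$
Restrict the last integral to $x\in B(x_0,\delta/2)$ and $y=x+r\theta$ with $r\in J$, $\theta\in\Theta$. For such $y$, the set $U_y$ contains one of the two balls $B(x\pm\delta\theta/4,\delta/4)$. The integral is therefore at least $c\|v\|^2$. Hence
$$
\mathbb E\|\hat\phi^{12}-\phi^{12}\|^2\le C\Psi_\beta(M,\sigma^2)\le C(M^{-2\beta}+\sigma^2), \tag{A.1}
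$$
where the last step is the weighted arithmetic–geometric mean inequality.

**Upper bounds for $\phi^{11}$.** Let $\mathcal B$ be generated by $\phi$ and the first half of the data. Before the extra selection used for $N_2=d$, all the $r_{1j}$ and $\theta_j$ in a retained snapshot are independent. The radii have density proportional to $r^{d-1}$ on $J$, and the directions are uniform on $\Theta$.

The extra selection involves only $(\theta_j)_{j\in I_2}$, and it has probability at least $c\varepsilon$. Indeed, with probability at least $c$, the direction $\theta_{N_1+1}$ lies in the concentric cap of half the radius. The great sphere $\mathbf u^\perp$ then passes through that smaller cap, so its $\varepsilon$-neighborhood meets $\Theta$ in measure at least $c\varepsilon$.

Condition 1 is clear for (3.2). Averaging over $\theta_2$ gives $\mathbb E'[\zeta\,Bv]=0$ and
$$
\mathbb E'[Av\,Bv]=\mathbb E[r_{12}\,v(r_{12})^2]\ \mathbb E[\mathbf u^\top\operatorname{Cov}(\theta_2)\,\mathbf u]\ge c\|v\|^2,
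$$
because a cap is not contained in an affine hyperplane when $d\ge2$. Since $|\langle\mathbf u,\theta_j\rangle|\le\varepsilon$ for $j\in I_2$, (A.1) gives
$$
\mathbb E\zeta^2\le C\sigma^2+C\varepsilon^2\,\mathbb E\|\hat\phi^{12}-\phi^{12}\|^2\le C(\sigma^2+\varepsilon^2M^{-2\beta}).
$$

For $N_2<d$, the risk is thus at most $C\Psi_s(M,\sigma^2)$. For $N_2\ge d$, the choice $\varepsilon=1$ gives $C\Psi_s(M,\sigma^2+M^{-2\beta})$. This proves the upper bounds in (b) and (d).

In case (c), the risk is at most
$$
C(M\varepsilon)^{-2s}+C\Big(\frac{\sigma^2+\varepsilon^2M^{-2\beta}}{M\varepsilon}\Big)^{\frac{2s}{2s+1}} .
$$
Take $\varepsilon=\min\{1,\max(M^{(\beta-s)/(s+1)},\sigma M^\beta)\}$. The first term is at most $CM^{-2s(\beta+1)/(s+1)}$. For the three possible values of $\varepsilon$, in the order written, the fraction is at most $2\sigma^2/M$, $2M^{-(\beta+1)(2s+1)/(s+1)}$ and $2\sigma M^{-\beta-1}$. This proves the upper bound in (c). ∎

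## B Lower bounds for snapshot data

### B.1 Reduction to posterior variances

**Lemma B.1.** *If $c_0$ is small enough, there are constants $k_0$ and $c$ with the following property. Suppose $k\ge k_0$ and, under the prior (3.4),*
$$
\sum_{l=1}^k\mathbb E\operatorname{Var}(\xi_l\mid\text{data})\ge k/4. \tag{B.1}
$$
*Then the minimax risk for $\phi^{11}$ is at least $ck^{-2s}$. This remains true if known functions of Sobolev norm at most $1/2$ are added to the kernels.*

*Proof.* Scaling gives $\mathbb E\|g\|_{H^s}^2\le Cc_0^2$. It also gives $\mathbb E\|f\|^2_{H^j}\le Cc_0^2h^{2\beta-2j}$ for integers $0\le j\le n-1$, so $\mathbb E\|f\|_{H^\beta}^2\le Cc_0^2$ by interpolation. The event $\mathcal E=\{\phi\in\mathcal W,\ |\xi|^2\le2k\}$ therefore has $\mathbb P(\mathcal E^c)\le Cc_0^2+2/k$.

Given an estimator $\hat g$, take the coefficients of its projection onto the span of the $c_0k^{-s}\psi_l$. Project this vector onto the ball of radius $\sqrt{2k}$, and call the result $\hat\xi$. On $\mathcal E$,
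$$
\|\hat g-g\|^2\ge ck^{-2s-1}|\hat\xi-\xi|^2 .
$$
By (B.1), $\mathbb E|\hat\xi-\xi|^2\ge k/4$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $Ck\,\mathbb P(\mathcal E^c)^{1/2}$ to this expectation. That is at most $k/8$ for small $c_0$ and large $k_0$. ∎

For $z\in H^n(\mathbb R)$, let $D_{l,z}$ be the change in $\mathcal F_\phi$ caused by adding $1$ to $\xi_l$ and $z$ to $W$.

**Lemma B.2.** *Suppose $\mathcal F_\phi$ is observed at finitely many fixed states $X_j$, with independent Gaussian noise of level $\sigma\ge0$. For every $l$ and $z$,*
$$
\operatorname{Var}(\xi_l\mid\text{data})\ge\Big(1+\|z\|_{H^n}^2+\sigma^{-2}\sum_j|D_{l,z}(X_j)|^2\Big)^{-1},
$$
*with the convention $0/0=0$. If $\sigma>0$, this also holds when each $X_j$ is a function of earlier observations and of observed variables independent of the prior and the noise.*

*Proof.* Regard $(\xi,W,\epsilon)$ as an isonormal process on the direct sum of $\mathbb R^k$, $H^n$ and the noise space. Let $\mathbf e_l$ represent $\xi_l$. The conditional variance is the squared distance from $\mathbf e_l$ to the span of the vectors representing the observations. The vector
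$$
\mathbf v=\big(\mathbf e_l,\ z,\ -\sigma^{-1}(D_{l,z}(X_j))_j\big)
$$
is orthogonal to that span. The squared distance is therefore at least $\langle\mathbf e_l,\mathbf v\rangle^2/|\mathbf v|^2=1/|\mathbf v|^2$.

In the adaptive case, the likelihood is the same function of $\phi$ as for a fixed design at the realized states. So the posterior is also the same. ∎

**The oracle bounds.** Call snapshot $m$ *active* for $l$ if $\psi_l$ is nonzero at one of its distances within species 1. A snapshot is active for at most $N^2$ indices. Lemma B.2 with $z=0$ gives
$$
\sum_l\big(1-\operatorname{Var}(\xi_l\mid\text{data})\big)\le CM\min\{1,k^{-2s}/\sigma^2\}.
$$
So (B.1) holds for $k=\lceil C\min\{M,(M/\sigma^2)^{1/(2s+1)}\}\rceil$, and $\mathcal R^{11}\ge c\Psi_s(M,\sigma^2)$.

Placing the bumps in $\phi^{12}$ instead, with all other kernels zero, gives $\mathcal R^{12}\ge c\Psi_\beta(M,\sigma^2)$ in the same way. This proves (a) and (b).

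### B.2 The cost of masking

Assume $w:=N_2-d+1\ge1$. Fix $\alpha\in(0,1)$ and put $h=c_1(1-\alpha)/M$, where $c_1$ is a small constant. The constants below do not depend on $\alpha$.

A *node* is a triple $e=(m,i,j)$ with $i\in I_1$ and $j\in I_2$, located at $r_e=r_{ij}^{(m)}$. The locations are almost surely distinct. Let $\kappa(x)=4h/|x|$ for $|x|<2h$, and $\kappa(x)=1$ otherwise. Fix $\chi\in C_c^\infty(-1,1)$ equal to one on $[-\frac12,\frac12]$.

**Lemma B.3.** *For any numbers $a_e$ there is $z\in H^n$ with $z(r_e/h)=a_e$ for all $e$ and*
$$
\|z\|_{H^n}^2\le C\sum_ea_e^2\Lambda_e^2,\qquad\text{where }\Lambda_e=\prod_{e'\ne e}\kappa(r_e-r_{e'}).
$$

*Proof.* Write $y_e=r_e/h$, and take $z=\sum_ea_e\pi_e$ with
$$
\pi_e(y)=\chi(y-y_e)\prod_{e'\ne e,\ |y_{e'}-y_e|<2}\frac{y-y_{e'}}{y_e-y_{e'}} .
$$
If this product has $p$ factors, then $\|\pi_e\|_{H^n}\le C(1+p)^n(3/4)^p\Lambda_e$. The support of $\pi_e$ meets at most $p$ other supports, and functions with disjoint supports are orthogonal in $H^n$. The claim follows because $(1+p)^{2n+1}(3/4)^{2p}$ is bounded. ∎

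Let $\mathcal S$ be the event that, within each snapshot, the nodes are at least $4h$ apart. Then $\mathbb P(\mathcal S^c)\le CMh$. On $\mathcal S$, a node $e$ of snapshot $m$ has $\Lambda_e=\Lambda^{(m)}(r_e)$, where
$$
\Lambda^{(m)}(r)=\prod_{e'\text{ not in snapshot }m}\kappa(r-r_{e'}).
$$
Let $\lambda_{m,i}$ be the $d$th singular value of the $d\times N_2$ matrix with columns $\mathbf r_{ij}^{(m)}/\Lambda^{(m)}(r^{(m)}_{ij})$, $j\in I_2$. Put $\lambda_m=\min_{i\in I_1}\lambda_{m,i}$.

**Lemma B.4.** *If $c_1$ is small, there is an event $\mathcal G\subset\mathcal S$, determined by the positions, such that $\mathbb P(\mathcal G)\ge3/4$ and*
$$
\mathbb E[\lambda_m^{-\alpha w}1_{\mathcal G}]\le C(1-\alpha)^{-w}\qquad\text{for all }m.
$$

*Proof.* Let $\Phi=\int_0^R\prod_e\kappa(r-r_e)^\alpha dr$. On $\mathcal S$, each snapshot has at most one node at distance less than $2h$ from a given $r$. Independence of the snapshots gives
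$$
\mathbb E[\Phi1_{\mathcal S}]\le R\Big(1+\frac{Ch}{1-\alpha}\Big)^M\le2R .
$$
Take $\mathcal G=\mathcal S\cap\{\Phi\le16R\}$. Then $\mathbb P(\mathcal G)\ge3/4$. Since $\kappa\ge1$, on $\mathcal G$ we have
$$
\Phi_m:=\int_0^R\Lambda^{(m)}(r)^\alpha dr\le16R .
$$
Note that $\Phi_m$ is independent of snapshot $m$.

Fix $m$ and $i$. Let the matrix have columns $\mathbf c_j$ and singular values $\varsigma_1\ge\dots\ge\varsigma_d$. Choose $d-1$ columns spanning the largest volume, and let $\mathbf u$ be their unit normal. By Cauchy–Binet, this volume is at least $c\,\varsigma_1\cdots\varsigma_{d-1}$, and every $d\times d$ minor is at most $\varsigma_1\cdots\varsigma_d$ in absolute value. Hence $|\langle\mathbf u,\mathbf c_j\rangle|\le C\varsigma_d$ for all $j$. It follows that
$$
\lambda_{m,i}^{-\alpha w}\le C\sum_{Q\subset I_2,\ |Q|=d-1}\ \prod_{j\in I_2\setminus Q}\Big(\frac{\Lambda^{(m)}(r_{ij})}{|\langle\mathbf u_Q,\mathbf r_{ij}\rangle|}\Big)^\alpha,
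$$
where $\mathbf u_Q$ is the unit normal to $\{\mathbf r_{ij}:j\in Q\}$.

Condition on the other snapshots, on $x_i$ and on $(x_j)_{j\in Q}$. The $w$ factors are then independent. In polar coordinates, each has mean at most
$$
C\int_0^R\Lambda^{(m)}(r)^\alpha r^{d-1-\alpha}dr\int_{\mathbb S^{d-1}}|\langle\mathbf u_Q,\theta\rangle|^{-\alpha}d\theta\le\frac{C\Phi_m}{1-\alpha}.
$$
The bound $1_{\mathcal G}\le1_{\{\Phi_m\le16R\}}$ completes the proof. ∎

**Proof of the lower bounds in (c) and (d).** Work on $\mathcal G$ and fix $l$. In each active snapshot with $h^\beta\lambda_m\ge\sigma$, and for each $i\in I_1$, solve
$$
\sum_{j\in I_2}a_{(m,i,j)}\mathbf r_{ij}=-k^{-s}h^{-\beta}\sum_{i'\in I_1}\psi_l(r_{ii'})\mathbf r_{ii'} .
$$
By the definition of $\lambda_m$, there is a solution with
$$
\sum_ja_{(m,i,j)}^2\Lambda_{(m,i,j)}^2\le Ck^{-2s}h^{-2\beta}\lambda_m^{-2}.
$$
Set all other $a_e$ to zero, and take $z$ from Lemma B.3.

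Then $D_{l,z}(X^{(m)})=0$, except in active snapshots with $h^\beta\lambda_m<\sigma$, where its norm is at most $Ck^{-s}$. Apply Lemma B.2, use $1-(1+x)^{-1}\le\min(1,x)$, and sum over $l$. On $\mathcal G$ this gives
$$
\sum_l\big(1-\operatorname{Var}(\xi_l\mid\text{data})\big)\le C\sum_m\mathcal I_m,\qquad
\mathcal I_m=\min\Big\{1,\frac{k^{-2s}}{\sigma^2+h^{2\beta}\lambda_m^2}\Big\}.
$$
So (B.1) holds as soon as $C\sum_m\mathbb E[\mathcal I_m1_{\mathcal G}]\le k/2$.

If $w\ge3$, take $\alpha=2/w$. Lemma B.4 gives $\mathbb E[\mathcal I_m1_{\mathcal G}]\le Ck^{-2s}M^{2\beta}$, so $k^{2s+1}\ge CM^{2\beta+1}$ suffices.

If $w\in\{1,2\}$, take $\alpha=1-1/\log M$. For every $x>0$,
$$
\mathbb E[\min(1,x\lambda_m^{-w})1_{\mathcal G}]\le Cx^\alpha(\log M)^w\le C(x+M^{-2})(\log M)^w .
$$
The term $M^{-2}$ contributes $o(1)$ after summing over $m$. We have $\mathcal I_m\le\min(1,x\lambda_m^{-w})$ in each of the following cases.

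| Case | $x$ | Sufficient for (B.1) |
|---|---|---|
| $w=2$ | $k^{-2s}h^{-2\beta}$ | $k^{2s+1}\ge CM^{2\beta+1}(\log M)^{2\beta+2}$ |
| $w=1$ | $k^{-s}h^{-\beta}$ | $k^{s+1}\ge C(M\log M)^{\beta+1}$ |
| $w=1$, $\sigma>0$ | $k^{-2s}h^{-\beta}/\sigma$ | $k^{2s+1}\ge C(M\log M)^{\beta+1}/\sigma$ |

In each case, apply Lemma B.1 with the smallest admissible $k$. Together with the oracle bound, these bounds prove (c) and (d). ∎

### B.3 Proof of Theorem 4.2

The posterior mean minimizes the risk averaged over the prior, and Appendix A covers Matérn processes. This gives the upper bounds.

For the lower bounds, scaling and interpolation between integer orders give
$$
\Big\|c_0k^{-s}\sum_la_l\psi_l\Big\|_{H^{s+1/2}}\le Cc_0|a|,\qquad
\big\|c_0h^\beta\chi_0\,z(\cdot/h)\big\|_{H^{\beta+1/2}}\le Cc_0\|z\|_{H^n}.
$$
For small $c_0$, the RKHSs of $g$ and $f$ thus embed contractively into those of the corresponding Matérn priors. By Theorem D.1, these priors are the laws of $g$ and $f$ plus independent Gaussian remainders.

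Revealing the remainders and the other two kernels can only decrease the posterior variance. What is left is the prior (3.4), for which
$$
\int_J\operatorname{Var}(g(r)\mid\text{data})\,dr=ck^{-2s-1}\sum_l\operatorname{Var}(\xi_l\mid\text{data}).
$$
We verified (B.1) above for each required $k$. The same argument applies to the bumps placed in $\phi^{12}$. ∎

## C Lower bound for trajectory data

The paths determine the initial velocities, so the upper bound in Theorem 4.3 follows from Theorem 4.1.

For the lower bound, let $h=c_1/M$ and $k=\lceil K_1M^{(2\beta+1)/(2s+1)}\rceil$, where $K_1$ is a large constant. Since $s>\beta$, we have $kh\to0$ and $k^{-s}=o(h^\beta)$. Throughout, $M$ is large, depending on $K_1$, and the constants $c,C$ do not depend on $K_1$.

Use the prior (3.4), with $\phi^{21}=f$ as well in the reciprocal model, and add $h^{5/4}\chi_0$ to all four kernels. This known term makes the system contract slowly. By Lemma B.1, it suffices to prove (B.1).

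**Step 1: representing an internal force by cross forces.** For a pair $o=\{i,i'\}\subset I_1$, let $\mathbf b_o(X)\in\mathbb R^{dN}$ have block $i$ equal to $\mathbf r_{ii'}$ and block $i'$ equal to $\mathbf r_{i'i}$. For $e=(i,j)\in I_1\times I_2$, let $\mathbf b_e(X)$ have block $i$ equal to $\mathbf r_{ij}$. In the reciprocal model it also has block $j$ equal to $\mathbf r_{ji}$. All other blocks are zero. When all distances are at most $2R$,
$$
\frac N{c_0}D_{l,z}=k^{-s}\sum_o\psi_l(r_o)\mathbf b_o+h^\beta\sum_ez(r_e/h)\mathbf b_e . \tag{C.1}
$$

A *frame* for $o$ is a set $Q_1\times Q_2$ with $o\subset Q_1\subset I_1$ and $Q_2\subset I_2$. We require $(|Q_1|,|Q_2|)=(2,d)$ in the general model, and $|Q_1|=|Q_2|=\binom{d+2}2$ in the reciprocal model.

For almost every $X$, the vector $\mathbf b_o$ lies in the span of the $\mathbf b_e$ of a frame. In the general model this holds because $d$ generic vectors span $\mathbb R^d$. In the reciprocal model, Theorem D.2 shows that a vector orthogonal to all these $\mathbf b_e$ restricts to an infinitesimal rigid motion of $Q_1\cup Q_2$. It is therefore orthogonal to $\mathbf b_o$.

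In each frame, fix a maximal subset $E$ whose Gram determinant $P_E=\det(\langle\mathbf b_e,\mathbf b_{e'}\rangle)_{e,e'\in E}$ is not identically zero. Call $E$ a *brace* for $o$. Cramer's rule gives polynomials $P_{E,e}$ with
$$
P_E\,\mathbf b_o=\sum_{e\in E}P_{E,e}\,\mathbf b_e \tag{C.2}
$$
almost everywhere, hence everywhere. Hadamard's inequality gives $P_E\le Cr_e^2$ on $\Omega^N$ for every $e\in E$.

**Step 2: most initial states have good braces.** Let $\eta_m$ be the largest $\eta\le1$ with the following property. Every pair $o$ with $r_o\ge r_0/2$ in $X^{(m)}$ has a brace with $P_E(X^{(m)})\ge\eta$, whose nodes are at distance at least $\eta h$ from all nodes of the other initial states.

The polynomial $P_E$ is homogeneous and invariant under rigid motions. It therefore remains a nonzero polynomial when the two agents of $o$ are fixed at any distinct positions. By compactness, its supremum over the remaining positions in $\Omega$ is at least $c$ whenever $r_o\ge r_0/2$.

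Condition on the agents of $o$ and on the other initial states. By Theorem D.3, a given brace fails with probability at most
$$
C\eta^{1/D_0}+CMh\eta\le C\eta^{1/D_0},
$$
where $D_0=D_0(d)$ bounds the degree of $P_E$. Frames that share only the agents of $o$ fail independently. Choose $N_0=N_0(d,\beta)$ so that every $o$ has $(6n+3)D_0$ such frames. Then
$$
\mathbb P(\eta_m<\eta)\le C\eta^{6n+3},\qquad\text{so}\qquad\mathbb E\,\eta_m^{-6n-2}\le C. \tag{C.3}
$$

Let $\mathcal G$ now be the event on which:

1. $\mathcal S$ holds, and all initial pairwise distances are at least $h^{3/4}$;
2. $\eta_m\ge h^{1/8}$ for every $m$;
3. $h^j(\|f^{(j)}\|_\infty+\|g^{(j)}\|_\infty)\le h^{3/2}$ for $0\le j\le n-1$.

The first condition fails with probability at most $Cc_1+CMh^{3d/4}$. The second fails with probability $o(1)$, by (C.3). The third also fails with probability $o(1)$. Indeed, $\beta>3/2$, while $\max_l|\xi_l|$ and $\sup_{[0,3R/h]}|W^{(j)}|$ are $O(\sqrt{\log M})$ in probability. Thus $\mathbb P(\mathcal G)\ge3/4$ for small $c_1$.

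**Step 3: cancellation along all paths.** Work on $\mathcal G$ and fix $m$. Write the path as $X=X^{(m)}+hY(\tau)$, with $\tau=h^{1/4}t$. With $\bar x$ the mean position, the dynamics become
$$
\frac{dy_i}{d\tau}=\bar x-x_i+\mathbf p_i(Y).
$$
By conditions 1 and 3, the function $\mathbf p$ and its derivatives up to order $n-1$ are $O(h^{1/4})$ for bounded $Y$. Hence $\|Y\|_{C^n[-1,1]}\le C$. For every pair $e$ of agents, the function $\varrho_e(\tau)=(r_e(\tau)-r_e(0))/h$ satisfies
$$
\|\varrho_e\|_{C^n[-1,1]}\le C,\qquad\varrho_e'=-r_e(0)+O(h^{1/4}).
$$
The observed times correspond to $0\le\tau\le Th^{1/4}$.

For each $o$ with $r_o(0)\ge r_0/2$, pick a brace $E$ as in the definition of $\eta=\eta_m$. Since $\eta\ge h^{1/8}$, on $[-1,1]$ we have $P_E\ge\eta/2$ and $\varrho_e'\le-c\eta$ for $e\in E$. So $\varrho_e$ has an inverse $\tau_e$ on $[-c_2\eta,c_2\eta]$, for a constant $c_2\le1/4$. Its $j$th derivative is at most $C\eta^{1-2j}$ in absolute value, for $1\le j\le n$.

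For each $l$ and each $e\in E$, define
$$
q(\tau)=-k^{-s}h^{-\beta}\,\psi_l(r_o(\tau))\,\frac{P_{E,e}}{P_E}(X(\tau)),\qquad
z_{l,m,o,e}\Big(\frac{r_e(0)}h+y\Big)=\chi\Big(\frac y{c_2\eta}\Big)\,q(\tau_e(y)),
$$
extended by zero. Since $kh\le1$, we have $\|q\|_{C^n}\le Ck^{-s}h^{-\beta}\eta^{-n-1}$. The chain rule then gives
$$
\|z_{l,m,o,e}\|_{H^n}\le Ck^{-s}h^{-\beta}\eta_m^{-3n-1}.
$$
Let $z_l$ be the sum of these pieces over $m$, $o$ and $e$.

During the observation window, each rescaled distance $r_e/h$ moves by $O(h^{1/4})=o(h^{1/8})$. A node that carries a piece therefore stays where its own cutoff equals one, and no node enters the support of a piece at another node. Pairs with $r_o(0)<r_0/2$ never reach $J$. By (C.1) and (C.2),
$$
D_{l,z_l}(X^{(m)}(t))=0\qquad\text{for all }m\text{ and all }t\in[0,T]. \tag{C.4}
$$

Pieces at different nodes have disjoint supports, and at most $N^2$ pieces of $z_l$ share a node. Since $kh\to0$, each $(m,o)$ contributes for at most two values of $l$. With (C.3), for $K_1$ large,
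$$
\mathbb E\Big[1_{\mathcal G}\sum_l\|z_l\|_{H^n}^2\Big]\le CMk^{-2s}h^{-2\beta}\le k/4 . \tag{C.5}
$$

**Step 4: from cancellation to posterior variance.** The paths depend nonlinearly on the kernels, so we approximate them by adaptive linear observations. Fix $M$, and let $\Delta=T/L$ for an integer $L$. For each $m$, start from $\tilde X_0=X^{(m)}$ and set
$$
\tilde Z_j=\mathcal F_\phi(\tilde X_j)+\sqrt\Delta\,\epsilon_j,\qquad\tilde X_{j+1}=\tilde X_j+\Delta\tilde Z_j,\qquad0\le j<L,
$$
with independent standard Gaussian vectors $\epsilon_j$.

Write $\mathbb E_\epsilon$ for expectation over these vectors only. Under the prior, $\mathcal F_\phi$ is almost surely bounded and Lipschitz. Doob's inequality and the discrete Gronwall inequality give
$$
\mathbb E_\epsilon\max_j|\tilde X_j-X^{(m)}(j\Delta)|^2\le C_\phi\Delta^2, \tag{C.6}
$$
where $C_\phi<\infty$ almost surely and $C_\phi\le C$ on $\mathcal G$.

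Since $n\ge2$, the field $D_{l,z_l}$ has Lipschitz constant at most
$$
C(k^{1-s}+h^{\beta-1}\|z_l\|_{H^n})\le Ch^{\beta-1}(1+\|z_l\|_{H^n}).
$$
On $\mathcal G$, (C.4) and (C.6) therefore give
$$
\mathbb E_\epsilon\Big[\frac1\Delta\sum_{m,j}|D_{l,z_l}(\tilde X_j^{(m)})|^2\Big]\le CMh^{2\beta-2}(1+\|z_l\|_{H^n}^2)\le1+\|z_l\|_{H^n}^2 .
$$
The last inequality holds for large $M$, uniformly in $L$, because $\beta>3/2$.

For each realized design, Lemma B.2 holds for all $z$ simultaneously. We may thus insert $z_l$, although it depends on $\phi$. Let $\mathcal D_L$ consist of the initial states and all the $\tilde Z_j$. Jensen's inequality and (C.5) yield
$$
\sum_l\mathbb E\operatorname{Var}(\xi_l\mid\mathcal D_L)\ge\sum_l\mathbb E\,\frac{1_{\mathcal G}}{2(1+\|z_l\|_{H^n}^2)}\ge\frac12\Big(\frac{3k}4-\frac k4\Big)=\frac k4 .
$$

Finally, let $L\to\infty$. The piecewise linear interpolants of the $\tilde X_j$ are functions of $\mathcal D_L$. By (C.6), they converge uniformly in probability to the exact paths. Hence $\mathbb E|\hat\xi-\xi|^2\ge k/4$ for every bounded continuous function $\hat\xi$ of the exact paths. Such functions are dense in $L^2$ of the law of the paths, so the inequality also holds for the conditional expectation of $\xi$. This is (B.1), and Theorem 4.3 follows. ∎

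## D Auxiliary theorems

**Theorem D.1** (Aronszajn [17]). *Let $K$ and $K'$ be positive semidefinite kernels on a set. If $\mathcal H_K\subset\mathcal H_{K'}$ and $\|v\|_{\mathcal H_{K'}}\le\|v\|_{\mathcal H_K}$ for all $v\in\mathcal H_K$, then $K'-K$ is positive semidefinite.*

**Theorem D.2** (Bolker–Roth [15]). *Let $Q_1$ and $Q_2$ be disjoint sets with $|Q_1|,|Q_2|\ge d+1$ and $|Q_1|+|Q_2|\ge\binom{d+2}2$. For almost every placement $(x_i)$ in $\mathbb R^d$, the following holds. If $\langle v_i-v_j,x_i-x_j\rangle=0$ for all $i\in Q_1$ and $j\in Q_2$, then there are a skew-symmetric matrix $\mathsf A$ and a vector $v$ such that $v_i=\mathsf Ax_i+v$ for all $i\in Q_1\cup Q_2$.*

**Theorem D.3** (Brudnyi–Ganzburg [16]). *Let $P$ be a nonzero polynomial of degree at most $D$, and let $\mathcal K\subset\mathbb R^p$ be a convex body. For every $\eta>0$,*
$$
\frac{|\{x\in\mathcal K:|P(x)|\le\eta\}|}{|\mathcal K|}\le4p\Big(\frac\eta{\sup_{\mathcal K}|P|}\Big)^{1/D}.
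$$
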